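# Learning Ability of Deep Dilated Convolutional Neural Networks Beyond Depth $\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Known learning rates for deep convolutional neural networks (DCNNs) with unrestricted parameters stop at depth $\sqrt n$, where $n$ is the sample size. Deeper networks that fit the noise and generalize well can be constructed, but it is not known what least squares actually selects. This paper answers the question for single-channel DCNNs with dilated filters, at almost all depths between $n^{1/2}$ and $n^{2/3}$, up to logarithmic factors. Every least squares solution nearly interpolates the data. Its input–prediction pairs converge in law to the data distribution, and its risk converges to exactly twice the Bayes risk. More generally, the prediction laws of the networks whose training error is within a factor $K$ of the optimum converge to a Kullback–Leibler ball of radius $\frac12\log K$. Benign overfitting is therefore possible if and only if $K\to\infty$. These results rest on a deepening scheme that turns any separated family of DCNNs into a nearly pairwise independent one.

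## 1. Introduction

Deep neural networks are often trained until their training error is far below the noise level, and they still make useful predictions. Uniform convergence cannot explain this. For linear regression there is a precise theory of when such overfitting is benign [2]. For deep networks, experiments suggest a different picture. The test error stays at a moderate distance from the Bayes risk, which is called tempered overfitting [15]. The predictions reproduce the noise of the training labels, which is called distributional generalization [19].

We study these questions for deep convolutional neural networks (DCNNs) with no restriction on the size or precision of their parameters. Zhou and Huo [26] proved that least squares over DCNNs of depth $\lceil n^\alpha\rceil$ has a polynomial learning rate when $\alpha<1/2$. They also showed that a good network can be deepened into one that interpolates the data and remains good. They left open the range $1/2\le\alpha<1$ and the problem of finding a necessary and sufficient condition for benign overfitting. Behind both problems lies the question of whether minimizing the training error leads to the benign networks that one can construct.

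The deepening scheme of [26] dilates the filters of the given network. We work with single-channel DCNNs in which every filter may be dilated, so that the family of networks is closed under this operation. Our results hold for almost all depths $J=n^\alpha$ with $1/2<\alpha<2/3$. In this range the pseudo-dimension is much larger than $n$.

Our first result determines the behavior of plain least squares. The optimal training error is smaller than every power of $1/n$. For every minimizer $f$, truncated to the range of the labels, the pair $(x,f(x))$ at a new input converges in law to $(x,y)$. The risk converges to twice the Bayes risk. No penalty, prior or tie-breaking rule is involved.

Our second result describes all approximate minimizers. A distribution $\nu$ is a limiting law of $(x,f(x))$ for networks within a factor $K>1$ of the optimal training error if and only if $\mathrm{KL}(\rho\|\nu)\le\frac12\log K$. Here $\rho$ is the data distribution.

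Our third result characterizes benign overfitting. The smallest excess risk among these networks is of order $K^{-1/2}$. Benign networks thus exist, but they are never within a bounded factor of the optimum.

Section 2 defines the networks and the regression problem, and Section 3 states the results. Section 4 develops the deepening scheme. Section 5 proves the theorems. Section 6 compares them with earlier work and lists what remains open.

## 2. Problem Formulation

### 2.1. Dilated DCNNs and Their Hypothesis Space

Fix an input dimension $d\ge2$ and a filter length $s\ge2$. Let $\Omega=(0,1]^d$ and $\sigma(u)=\max\{u,0\}$. An input $x\in\Omega$ is padded with zeros to a sequence $h^{(0)}(x)$ on $\mathbb Z$, with $h^{(0)}_i=x_i$ for $1\le i\le d$.

**Definition 1.** A dilated DCNN of depth $J$ has filters $w^{(j)}\in\mathbb R^{s+1}$, biases $b_j\in\mathbb R$ and positive integer dilations $m_j$. Its layers are
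$$
h^{(j)}_i=\sigma\Big(\sum_{k=0}^s w^{(j)}_k\,h^{(j-1)}_{i-km_j}-b_j\Big),\qquad i\in\mathbb Z,\quad j=1,\dots,J.
$$
The hypothesis space $\mathcal H_J$ consists of the functions $c\,h^{(J)}_{i_0}(x)+a$, over all such networks and all $a,c\in\mathbb R$ and $i_0\in\mathbb Z$.

A network has $(s+2)J+2$ real parameters and $J+1$ integer parameters. Appending an identity layer shows that $\mathcal H_J\subset\mathcal H_{J+1}$. Dilated filters are standard in practice [24].

### 2.2. Data, Regression Function and Prediction Laws

The sample $D=\{(x^i,y^i)\}_{i=1}^n$ is drawn independently from a distribution $\rho$ on $Z=[0,1]^{d}\times[0,1]$ with marginal $\rho_\Omega$. Any bounded label range can be rescaled to $[0,1]$.

We assume throughout that $\rho$ has a bounded density $p$, extended by zero outside $Z$, and that for some $\beta,C_p>0$,
$$
\int|p(x+t,y)-p(x,y)|\,dx\,dy\le C_p|t|^\beta,\qquad t\in\mathbb R^d. \tag{2.1}
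$$
For example, this holds if the input density and the regression function are Hölder continuous and the noise is additive, independent of $x$, and has a density of bounded variation.

Let $f_\rho(x)=\mathbb E[y|x]$, and write
$$
\varepsilon(f)=\int(f(x)-y)^2d\rho,\qquad \varepsilon_D(f)=\frac1n\sum_{i=1}^n(f(x^i)-y^i)^2 .
$$
The truncation of $f$ is $\bar f=\min\{\max\{f,0\},1\}$. The optimal training error and the set of $K$-approximate minimizers are
$$
\varepsilon_D^*=\inf_{f\in\mathcal H_J}\varepsilon_D(f),\qquad \mathcal M_D(K)=\{f\in\mathcal H_J:\varepsilon_D(f)\le K\varepsilon_D^*\}.
$$
For $K\ge1$, this set contains all exact minimizers whenever they exist.

The *prediction law* $\nu_f$ is the law of $(x,\bar f(x))$ for $x\sim\rho_\Omega$. It belongs to the set $\mathcal P$ of probability measures on $Z$ with marginal $\rho_\Omega$. We equip $\mathcal P$ with the 1-Wasserstein distance, denoted $\operatorname{dist}$. It metrizes weak convergence and makes $\mathcal P$ compact. Note that
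$$
\varepsilon(\bar f)-\varepsilon(f_\rho)=\mathcal E(\nu_f),\qquad\text{where }\ \mathcal E(\nu)=\int(y-f_\rho(x))^2d\nu . \tag{2.2}
$$
The functional $\mathcal E$ is continuous on $\mathcal P$, as one sees by approximating $f_\rho$ in $L^2(\rho_\Omega)$ by continuous functions.

The norm $\|\cdot\|_1$ refers to Lebesgue measure on $\Omega$. Constants $c,C>0$ do not depend on $n$ or $J$. "With high probability" means with probability tending to one as $n\to\infty$.

## 3. Main Results

In Section 5.1 we define a set of *regular* depths. It depends only on $d$ and $s$, and it contains all but $O(N/\log N)$ of the integers in $[1,N]$. In all three theorems, $J=J_n$ is any sequence of regular depths such that, for large $n$,
$$
\sqrt n\,\log n\le J\le n^{2/3}(\log n)^{-4}. \tag{3.1}
$$

Our first result concerns least squares itself.

**Theorem 1.** With high probability,
$$
\exp(-CJ^2\log J/n)\le\varepsilon_D^*\le\exp(-cJ^2/n).
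$$
If $K_n>1$ and $K_n\to1$, then in probability
$$
\sup_{f\in\mathcal M_D(K_n)}\operatorname{dist}(\nu_f,\rho)\to0,\qquad
\sup_{f\in\mathcal M_D(K_n)}\big|\varepsilon(\bar f)-2\varepsilon(f_\rho)\big|\to0 .
$$

No choice of minimizer is consistent, however smooth $f_\rho$ is. No choice is catastrophic either. Every minimizer has the limiting risk of the nearest neighbor rule [6], and its values reproduce the whole conditional distribution of the labels.

Our second result says which predictions become possible when the training error is allowed to be larger. Put
$$
\mathcal B_K=\{\nu\in\mathcal P:\mathrm{KL}(\rho\|\nu)\le\tfrac12\log K\},
$$
where $\mathrm{KL}(\rho\|\nu)=\int\log(d\rho/d\nu)\,d\rho$ if $\rho\ll\nu$, and $\mathrm{KL}(\rho\|\nu)=\infty$ otherwise.

**Theorem 2.** For every $K>1$, the Hausdorff distance between $\{\nu_f:f\in\mathcal M_D(K)\}$ and $\mathcal B_K$ converges to zero in probability.

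The limit does not depend on the depth or the filter length. Our third result applies it to benign overfitting. Let
$$
v_0=\exp\int\log\big[(y-f_\rho(x))^2\big]d\rho ,
$$
which is positive because $p$ is bounded.

**Theorem 3.** For every $K>1$, in probability,
$$
\inf_{f\in\mathcal M_D(K)}\{\varepsilon(\bar f)-\varepsilon(f_\rho)\}\to\inf_{\nu\in\mathcal B_K}\mathcal E(\nu)\in\Big[\frac{v_0}{\sqrt K},\ \frac{\varepsilon(f_\rho)}{\sqrt K}\Big].
$$
Consequently, for any sequence $K_n>1$, the smallest excess risk in $\mathcal M_D(K_n)$ converges to zero in probability if and only if $K_n\to\infty$.

By Theorem 1, even the members of $\mathcal M_D(n)$ have training error below every power of $1/n$. So there are benign networks that nearly interpolate the data, and least squares prefers other networks to them.

## 4. Achieving Pairwise Independence by Deepening DCNNs

We first outline the argument. Suppose that $\mathcal H_J$ contains $e^{\Phi}$ well separated functions. We show that a few more layers turn them into $e^{\Phi}$ functions whose values at a random input are nearly pairwise independent. Such a family fits noisy labels as well as a random codebook of the same size. A counting argument shows that no family of this size does better, and that functions with the wrong prediction law do worse. At most depths the extra layers change $\Phi$ by only $o(n)$. The two bounds then match, although we never compute $\Phi$.

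The construction has three steps. We evaluate a given network at two points without doubling its depth. We then iterate this to amplify the disagreement between two networks. Finally we apply a hash function.

It is convenient to allow discontinuous operations.

**Definition 2.** Let $\mathcal G_J$ be the set of Borel functions on $\Omega$ that agree, on each finite subset of $\Omega$, with some member of $\mathcal H_J$.

A *program* of length $k$ is a sequence of $k$ instructions acting on real registers. The number of registers is always bounded in terms of $d$. An instruction overwrites one register with one of the following:

- an affine function of the registers;
- $\sigma(t)$ or $\mathbf 1[t>0]$, for a register $t$;
- the product $et$ of a $\{0,1\}$-valued register $e$ and a register $t$.

Binary search computes $\lceil t\rceil$ for $t\in[0,N]$ with $O(\log N)$ instructions. Binary expansion multiplies a real register by an integer register with values in $[0,N]$ at the same cost.

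On a finite set of inputs and for large $\Gamma$,
$$
\mathbf 1[t>0]=\sigma(\Gamma t)-\sigma(\Gamma t-1),\qquad et=\sigma(t+\Gamma(e-1))-\sigma(-t+\Gamma(e-1)).
$$
So on a finite set, a program of length $k$ agrees with a fully connected ReLU network of bounded width and depth $O(k)$.

### 4.1. The First Step: Evaluating a given DCNN twice

**Proposition 1.** Let $\phi_1,\phi_2:\Omega\to\Omega$ and $\psi$ be computed by programs of length at most $k$, where $k\ge1$. If $f\in\mathcal G_J$, then
$$
x\mapsto\psi\big(x,f(\phi_1(x)),f(\phi_2(x))\big)
$$
belongs to $\mathcal G_{J+Ck}$, where $C$ depends only on $d$ and $s$.

What matters is that the coefficient of $J$ is exactly one. We need two lemmas. Layers commute with translations and the output position is free, so we ignore fixed translations of sequences. The first lemma is the convolutional factorization of [25].

**Lemma 1.** Let $V$ be a filter supported in an interval of length $\ell\ge1$. On any uniformly bounded family of sequences, $h\mapsto\sigma(V*h-b)$ is realized by at most $\ell$ undilated layers.

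*Proof.* Factor the polynomial with coefficients $V$ into real factors of degree at most two, and use these as filters. In each layer but the last, choose the bias so that the pre-activation is the partial convolution plus a large constant. Then $\sigma$ acts as the identity. The last bias removes the constant and subtracts $b$. ∎

The second lemma lets a scalar bias select prescribed positions.

**Lemma 2.** Let $S,S'\subset\mathbb Z$ be finite sets such that $(u,v)\mapsto v-u$ is injective on $S\times S'$. Consider a finite family of sequences $h$ supported in $S$. Suppose there are weights $\mu_u$ such that, for each $h$ in the family, $R_t(h)=\sum_{u\in S}\mu_uh_{u+t}$ satisfies
$$
R_0(h)=1,\qquad \sum_{v\in S'}R_{i-v}(h)\le\tfrac12\quad\text{for all } i\notin S'. \tag{4.1}
$$
Let $a_v$, $v\in S'$, be affine functions of $h$. Then $O(1+\operatorname{diam}S+\operatorname{diam}S')$ undilated layers map each $h$ to the sequence equal to $\sigma(a_v(h))$ at $v\in S'$ and to zero elsewhere.

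*Proof.* Write $a_v(h)=\sum_uM_{vu}h_u+c_v$. Set $V_{v-u}=M_{vu}+(\Gamma+c_v)\mu_u$, and let the other entries of $V$ vanish. For $v\in S'$ we have $(V*h)_v=a_v(h)+\Gamma$. Uniformly in $i\notin S'$, as $\Gamma\to\infty$,
$$
(V*h)_i=\Gamma\sum_{v\in S'}R_{i-v}(h)+O(1)\le\Gamma/2+O(1).
$$
Apply Lemma 1 with bias $\Gamma$, for large $\Gamma$. ∎

We verify (4.1) in two situations.

**(a)** We have $R_0=1$ and $R_t\le1/2$ for $t\ne0$, and the points of $S'$ are more than $2\operatorname{diam}S$ apart. Then the sum in (4.1) has at most one nonzero term, and injectivity is automatic.

**(b)** We have $h_0=1$ and $\sum_{u\ne0}|h_u|\le1/2$. Then $R_t(h)=h_t$ works.

*Proof of Proposition 1.* Fix a finite set $X\subset\Omega$. Replace $f$ by a member of $\mathcal H_J$ that agrees with it on $\phi_1(X)\cup\phi_2(X)$. Write it as $cF+a$, where $F=h^{(J)}_{i_0}$. Let the constant $r\ge d+4$ bound the widths of the fully connected networks used below.

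*Running a program.* Say that $h$ *stores* $v\in[0,\infty)^r$ with spacing $e$ if $h_0=1$, $h_{ie}=\lambda v_i$ for $1\le i\le r$, and all other entries vanish. Here $\lambda>0$ is a constant, small enough that (b) holds for all inputs in $X$.

By Lemma 2 we can apply any map $v\mapsto\sigma(Mv+c')$ to a stored vector, while changing the spacing from $1$ to some $e>r$ or back. For bounded $e$, this takes $O(1)$ layers. Hence a program of length $k$ takes $O(k)$ layers.

*Storing the input.* For large $\Gamma$, convolve $h^{(0)}$ with the filter with entries $V_0=1/2$ and $V_d=\Gamma$. Then apply $t\mapsto\sigma(1-\sigma(1-t))$. This gives the sequence $(x_1/2,\dots,x_d/2,1,\dots,1)$ on $\{1,\dots,2d\}$, with zeros elsewhere. Situation (a) applies with $S=\{1,\dots,2d+1\}$ and $R_t=h_{2d+t}-h_{2d+1+t}$. So $O(1)$ layers store $x$.

If $F$ is constant on $\Omega$, the desired function is a program on $X$, and we are done. Otherwise, since $F$ is piecewise affine, it is affine and nonconstant on some segment $[\zeta_0,\zeta_1]\subset\Omega$.

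*Running copies of the given network.* Define
$$
z_3=\phi_1(x),\qquad z_4=\phi_2(x),\qquad z_{4+i}=\zeta_0+x_i(\zeta_1-\zeta_0)\quad(1\le i\le d).
$$
Then $x$, $f(\phi_1(x))$ and $f(\phi_2(x))$ are affine functions of $F(z_3),\dots,F(z_{d+4})$. Let $z_*$ maximize $|F(z)-F(0)|$ among $\zeta_0$, $\zeta_1$ and all the points above for $x\in X$. The maximum is positive. Put $z_1=z_2=z_*$.

Let $o_u=(r+1)2^u$ for $1\le u\le d+4$, and let $P>2o_{d+4}$ be an integer chosen below. Run a program for the points $z_u$, ending with spacing $1$. By situation (b), $O(P)$ more layers write $(z_u)_i$ at position $Pi+o_u$, for all $u$ and $i$, and zero elsewhere. Injectivity holds because these positions are more than $r$ apart.

Now apply the $J$ layers of the given network with all dilations multiplied by $P$. Each residue class modulo $P$ evolves as a separate copy of that network. Position $Pi_0+o_u$ therefore receives $F(z_u)$. Every other position within distance $P/2$ of $Pi_0$ receives $F(0)$.

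*Reading the results.* Subtract $F(0)$ and divide by $F(z_*)-F(0)$. Both operations can be absorbed into the next layer. Within distance $P/2$ of $Pi_0$, the result is a translate of a sequence $g$ supported in $S=\{o_1,\dots,o_{d+4}\}$, with $g_{o_1}=g_{o_2}=1$ and $|g_{o_u}|\le1$.

The difference $o_2-o_1$ occurs only once in $S$. So situation (a) applies with $R_t=(g_{o_1+t}+g_{o_2+t})/2$. Starting from $g$, we can thus store $(1+g_{o_u})_u$ and run $\psi$. We write its value, plus a large constant, at one position. The output coefficients remove that constant.

This last part consists of $O(k)$ undilated layers that do not depend on $P$. Its output depends only on positions within distance $O(k)$ of $Pi_0$. Taking $P$ to be a large enough constant multiple of $k$ makes all other positions irrelevant. The total depth is $J+O(k)$. ∎

### 4.2. The Second Step: Amplifying the disagreement of two DCNNs

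Write $\langle t\rangle=t-\lceil t\rceil+1\in(0,1]$, acting componentwise on vectors. To *draw a digit in base $N$* from $x$ means to record $\lceil Nx_1\rceil$ and replace $x_1$ by $\langle Nx_1\rangle$. If $x$ is uniform on $\Omega$, then the digit is uniform on $\{1,\dots,N\}$, and the new point is uniform on $\Omega$ and independent of the digit. The input thus supplies all the randomness we need.

The following expander property, in the spirit of [17, 9], is proved in Appendix A.1.

**Lemma 3.** There are nonsingular $d\times d$ matrices $A_1,\dots,A_{8d}$ with positive integer entries and the following property. Let $z\in\Omega$ and $u_1,\dots,u_b\in\{1,\dots,8d\}$ be independent and uniform. Then $z'=\langle A_{u_b}\cdots A_{u_1}z\rangle$ is uniform, and every Borel set $S\subset\Omega$ of measure $\gamma$ satisfies
$$
\mathbb P\{z\in S,\ z'\in S\}\le\gamma^2+2^{-b}\gamma .
$$

Given $x$, draw a digit $\theta$ in base $2^b$, and then digits $u_1,\dots,u_b$ in base $8d$. Let $z$ be the remaining point, and let $z'$ be as in Lemma 3. Define
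$$
(\mathcal D_bg)(x)=g(z)+\theta\,g(z').
$$

**Lemma 4.** If $g\in\mathcal G_J$ has values in $\{0,\dots,N\}$, then $\mathcal D_bg\in\mathcal G_{J+Cb}$ has values in $\{0,\dots,2^{b+1}N\}$. If $g$ and $g'$ differ on a set of measure $\gamma$, then $\mathcal D_bg$ and $\mathcal D_bg'$ differ on a set of measure
$$
\gamma^+\ge2\gamma-\gamma^2-2^{1-b}\gamma . \tag{4.2}
$$

*Proof.* A program of length $O(b)$ computes $z$. To compute $z'$, it draws the digits again from a saved copy of $x_1$ and applies the maps $\langle A_{u_j}\cdot\rangle$ one at a time. Multiplication by $\theta$ also takes $O(b)$ instructions. Proposition 1 gives the first assertion.

Let $S=\{g\ne g'\}$ and $\gamma_2=\mathbb P\{z,z'\in S\}$. If exactly one of $z,z'$ lies in $S$, the two outputs differ. If both do, the outputs agree for at most one value of $\theta$. Since $\theta$ is independent of $(z,z')$,
$$
\gamma^+\ge2(\gamma-\gamma_2)+(1-2^{-b})\gamma_2=2\gamma-\gamma_2-2^{-b}\gamma_2 .
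$$
Bound the second term by Lemma 3, and the third by $\gamma_2\le\gamma$. ∎

### 4.3. The Third Step: Hashing the outputs

**Proposition 2.** There is an integer $C_1=C_1(d,s)$ with the following property. For each integer $\kappa\ge4$ there are a prime $Q\ge2^\kappa$ and a map $f\mapsto U_f$ from $\mathcal G_J$ to $\mathcal G_{J+C_1\kappa}$ such that, for $x$ uniform on $\Omega$:

1. $U_f(x)$ is uniform on $\{1/Q,2/Q,\dots,1\}$;
2. if $\|\bar f-\bar f'\|_1\ge2^{-\kappa}$, then the law of $(U_f(x),U_{f'}(x))$ is within total variation distance $2^{-\kappa}$ of the uniform law on $\{1/Q,\dots,1\}^2$.

*Proof.* Start from $g=\lceil2^{\kappa+1}\bar f\rceil$, which costs $O(\kappa)$ layers. Wherever $g=g'$ we have $|\bar f-\bar f'|\le2^{-\kappa-1}$. So under the hypothesis of part 2, $g$ and $g'$ differ on a set of measure $\gamma\ge2^{-\kappa-1}$.

Apply $\mathcal D_5$ repeatedly. By (4.2), if $\gamma\le7/8$ then $\gamma^+\ge17\gamma/16$, and if $\gamma\ge7/8$ then $\gamma^+\ge7/8$. After a fixed number $O(\kappa)$ of applications, $1-\gamma\le1/8$.

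Inequality (4.2) also gives $1-\gamma^+\le(1-\gamma)^2+2^{1-b}$. Thus $\mathcal D_b$ with $b=2^{j+1}+3$ turns the bound $1-\gamma\le2^{-1-2^j}$ into $1-\gamma^+\le2^{-1-2^{j+1}}$. Apply it for $j=1,2,\dots$ until the bound is at most $2^{-\kappa}$.

The values of $b$ in all these applications sum to $O(\kappa)$. We obtain $G_f\in\mathcal G_{J+O(\kappa)}$ with values in $\{0,\dots,N\}$, where $2^\kappa\le N\le2^{O(\kappa)}$. Under the hypothesis of part 2, $G_f=G_{f'}$ on a set of measure at most $2^{-\kappa}$.

Choose a prime $Q\in(N,2N]$. Draw two digits $\theta_1,\theta_2$ in base $Q$ from $x$, let $z$ be the remaining point, and set
$$
U_f(x)=\big\langle(\theta_1G_f(z)+\theta_2)/Q\big\rangle .
$$
This is the hash function of [4], and it costs $O(\kappa)$ further layers. Given $z$, the residue of $\theta_1G_f(z)+\theta_2$ modulo $Q$ is uniform. If $G_f(z)\ne G_{f'}(z)$, the two residues are an invertible linear function of $(\theta_1,\theta_2)$ modulo $Q$, so they are independent. ∎

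## 5. Prediction Laws of DCNNs

We first define the regular depths. We then construct networks with a prescribed prediction law and show that no network does better.

### 5.1. Entropy and regular depths

Let $\Pi_J(m)$ be the largest number of vectors $(\mathbf 1[f(z_i)>t_i])_{i=1}^m$, $f\in\mathcal H_J$, over all choices of $z_i\in\Omega$ and $t_i\in\mathbb R$. Replacing $\mathcal H_J$ by $\mathcal G_J$ gives the same number.

**Lemma 5.** For $J\ge2$, we have $\log\Pi_J(m)\le CJ(J\log J+\log m)$.

A dilated network can have exponentially many relevant neurons, so the estimates of [1, 26] would only give order $J^3$. Lemma 5 is proved in Appendix A.2.

Let $\Phi_J(\kappa)$ be the logarithm of the largest size of a subset of $\{\bar f:f\in\mathcal G_J\}$ with pairwise $\|\cdot\|_1$-distances at least $2^{-\kappa}$. Put $\Phi(J)=\Phi_J(2)$, which is nondecreasing in $J$.

In part 2 of Proposition 2, we have $\|U_f-U_{f'}\|_1\ge\frac13(1-Q^{-2})-\frac1{16}\ge\frac14$. Hence
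$$
\Phi_J(\kappa)\le\Phi(J+C_1\kappa),\qquad\kappa\ge4. \tag{5.1}
$$

**Definition 3.** A depth $J$ is *regular* if
$$
\Phi(J+k)-\Phi(J-k)\le kJ\log^3J\qquad\text{for all }1\le k\le J .
$$

**Lemma 6.** For large $J$, we have $cJ^2\le\Phi(J)\le CJ^2\log J$. All but $O(N/\log N)$ of the integers in $[1,N]$ are regular.

*Proof.* Take $M\ge2$ functions $\bar f$ with pairwise distances at least $1/4$. A uniform point of $\Omega\times(0,1)$ lies between the graphs of a given pair with probability at least $1/4$. By a union bound, some $\lceil8\log M\rceil$ points separate all pairs. So $M\le\Pi_J(\lceil8\log M\rceil)$, and Lemma 5 gives the upper bound.

For the lower bound we use bit extraction [3]. For a binary $k\times k$ matrix $B$, the function $x\mapsto B_{\lceil kx_1\rceil,\lceil kx_2\rceil}$ is a program of length $O(k)$. The program first selects $\sum_jB_{ij}2^{-j}+2^{-k-1}$ for $i=\lceil kx_1\rceil$, using $O(k)$ comparisons. It then extracts the binary digits in turn and keeps the one with index $\lceil kx_2\rceil$. By Proposition 1 these functions lie in $\mathcal G_{Ck}$. By the Gilbert–Varshamov bound, $e^{ck^2}$ of them have pairwise distances at least $1/4$.

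Set $\Phi(j)=0$ for $j<0$. If $J\in(N,2N]$ is not regular, then some power of two $k\le4N$ satisfies
$$
\Phi(J+k)-\Phi(J-k)>\tfrac12kN\log^3N .
$$
For fixed $k$, the left sides sum over $J\in(N,2N]$ to at most $2k\Phi(6N)$. So each $k$ accounts for $O(N/\log^2N)$ depths. Sum over the $O(\log N)$ values of $k$, and then over dyadic intervals. ∎

From now on $J$ is regular and satisfies (3.1), and $\kappa=\lceil n^{1/3}\rceil$. Let $H_\rho=-\int\log p(y|x)\,d\rho$, which is finite because $p$ is bounded. Define $\delta_*>0$ by
$$
\Phi(J)+\frac n2\log(2\pi e\delta_*^2)=nH_\rho . \tag{5.2}
$$
By (3.1) and Lemma 6, for large $n$,
$$
\kappa=o(J),\qquad \kappa J\log^3J=O\Big(\frac n{\log n}\Big),\qquad c\log^2n\le\log\frac1{\delta_*}\le\frac{C\kappa}{\log^7n}. \tag{5.3}
$$

### 5.2. Constructing a DCNN with a prescribed prediction law

**Proposition 3.** Let $\nu\in\mathcal P$, $\mathrm{KL}(\rho\|\nu)<a<\infty$ and $\eta>0$. With high probability, some $f\in\mathcal H_J$ satisfies $\varepsilon_D(f)\le e^{2a}\delta_*^2$ and $\operatorname{dist}(\nu_f,\nu)\le\eta$.

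*Proof. Reduction to a step density.* Partition $Z$ into dyadic cells $A\times I$ of side $2^{-\ell_0}$. On such a cell, set
$$
q_0=2^{\ell_0}\frac{\nu(A\times I)}{\rho_\Omega(A)},\qquad p_0=2^{\ell_0}\frac{\rho(A\times I)}{\rho_\Omega(A)},
$$
with both equal to $1$ if $\rho_\Omega(A)=0$. For $0<\tau<1$, let $q(y|x)=(1-\tau)q_0+\tau$ and $\nu_q=q(y|x)\,dy\,d\rho_\Omega(x)$.

Discretization does not increase KL divergence, so $\int\log(p_0/q_0)\,d\rho\le\mathrm{KL}(\rho\|\nu)$. Therefore
$$
\mathrm{KL}(\rho\|\nu_q)=-H_\rho-\int\log q\,d\rho\le\mathrm{KL}(\rho\|\nu)-\log(1-\tau)-H_\rho-\int\log p_0\,d\rho .
$$
The dyadic averages of $p$ and of its marginal converge boundedly almost everywhere. Hence $\int\log p_0\,d\rho\to-H_\rho$ as $\ell_0\to\infty$. Also $\operatorname{dist}(\nu_q,\nu)=O(2^{-\ell_0}+\tau)$. Fix $\ell_0$ and $\tau$ such that $\mathrm{KL}(\rho\|\nu_q)<a$ and $\operatorname{dist}(\nu_q,\nu)<\eta/2$.

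Let $F_x$ be the distribution function of $q(\cdot|x)$. The map $(x,u)\mapsto F_x^{-1}(u)$ is a program of fixed length and is $1/\tau$-Lipschitz in $u$.

*The codebook.* Let $k=(C_1+1)\kappa$. Choose $\mathcal F\subset\mathcal G_{J-k}$ of size $e^{\Phi(J-k)}$ whose truncations have pairwise distances at least $1/4$. By regularity and (5.3), $\log|\mathcal F|\ge\Phi(J)-o(n)$. With $\ell=\lceil\log^2n\rceil$, define
$$
g_f(x)=F_x^{-1}\big(U_f(\langle2^\ell x\rangle)\big),\qquad f\in\mathcal F .
$$
Since $\ell=o(\kappa)$, Propositions 1 and 2 give $g_f\in\mathcal G_J$ for large $n$.

Let $p_\ell$ be obtained by averaging $p$ in $x$ over dyadic cubes of side $2^{-\ell}$. By (2.1), $\int|p-p_\ell|=O(2^{-\beta\ell})=o(1/n)$. We may therefore suppose that the sample is drawn from $p_\ell$. Under $p_\ell$, the point $\langle2^\ell x\rangle$ is uniform and independent of the pair formed by $y$ and the cube containing $x$. The function $F_x$ depends only on that cube. Part 1 of Proposition 2 then shows that $\operatorname{dist}(\nu_{g_f},\nu_q)\to0$, uniformly in $f\in\mathcal F$.

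*Some codeword fits the sample.* Put $\delta=e^a\delta_*$ and $q_i=q(y^i|x^i)$. Condition on the labels and the cubes. By (5.3) and the law of large numbers, with high probability every $y^i$ is farther than $\sqrt n\,\delta$ from $2^{-\ell_0}\mathbb Z$, and
$$
\sum_i\log q_i=-n\{H_\rho+\mathrm{KL}(\rho\|\nu_q)\}+o(n). \tag{5.4}
$$
On this event, consider the ellipsoid
$$
E=\Big\{u\in\mathbb R^n:\sum_i q_i^{-2}\big(u_i-F_{x^i}(y^i)\big)^2\le n\delta^2\Big\}\subset(0,1)^n .
$$
For $u\in E$ we have $F_{x^i}^{-1}(u_i)-y^i=(u_i-F_{x^i}(y^i))/q_i$. Thus $\varepsilon_D(g_f)\le\delta^2$ whenever the vector $\mathbf U_f=(U_f(\langle2^\ell x^i\rangle))_{i=1}^n$ lies in $E$.

Let $R=2^{\lfloor\kappa/4\rfloor}$, and let $E'$ be the union of the half-open grid cubes of side $1/R$ contained in $E$. It contains the ellipsoid obtained by replacing $\delta$ with $\delta-1/(\tau R)$. By (5.3), $1/R=o(\delta)$. The volume of $E'$ therefore satisfies
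$$
|E'|\ge(2\pi e\delta^2)^{n/2}e^{-o(n)}\prod_iq_i . \tag{5.5}
$$

By Proposition 2, a coordinate of $\mathbf U_f$ falls in a given grid interval with probability $R^{-1}(1+O(R/Q))$. For $f\ne f'$, the same coordinate of $\mathbf U_f$ and $\mathbf U_{f'}$ falls in a given pair of intervals with probability at most
$$
R^{-2}(1+R/Q)^2+2^{-\kappa}=R^{-2}\big(1+O(2^{-\kappa/2})\big).
$$
Different coordinates are independent, and $n2^{-\kappa/2}\to0$. Summing over cubes gives
$$
\mathbb P\{\mathbf U_f\in E'\}=(1+o(1))|E'|,\qquad \mathbb P\{\mathbf U_f,\mathbf U_{f'}\in E'\}\le(1+o(1))|E'|^2 .
$$
Let $Y$ count the $f\in\mathcal F$ with $\mathbf U_f\in E'$. By (5.2), (5.4) and (5.5),
$$
\mathbb EY\ge\exp\{n(a-\mathrm{KL}(\rho\|\nu_q))-o(n)\}\to\infty .
$$
Moreover $\operatorname{Var}Y\le\mathbb EY+o((\mathbb EY)^2)$. By Chebyshev's inequality, $Y>0$ with high probability.

*Returning to $\mathcal H_J$.* Fix a codeword $g$ with $\varepsilon_D(g)\le\delta^2$. The sets $\{f\ne g\}$, $f\in\mathcal H_J$, have at most $\Pi_J(m)^2$ traces on $m$ points. By Lemma 5 they form a class of finite VC dimension. The $\epsilon$-net theorem [12] gives a finite set that meets each of them whose $\rho_\Omega$-measure exceeds $1/n$.

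Choose $f\in\mathcal H_J$ equal to $g$ on this set and on the sample. Then $\varepsilon_D(f)=\varepsilon_D(g)$ and $\operatorname{dist}(\nu_f,\nu_g)=O(1/n)$. ∎

### 5.3. Excluding all other prediction laws

For a Lipschitz function $\varphi$ on $Z$, let
$$
I_\varphi(\nu)=\int\varphi\,d\rho-\log\int e^\varphi d\nu .
$$
The Donsker–Varadhan formula [8, Lemma 6.2.13] and the density of Lipschitz functions in $C(Z)$ give $\mathrm{KL}(\rho\|\nu)=\sup_\varphi I_\varphi(\nu)$.

**Proposition 4.** Fix a Lipschitz function $\varphi$, a number $a\in\mathbb R$ and $\eta>0$. With high probability, every $f\in\mathcal H_J$ with $\varepsilon_D(f)<e^{2a}\delta_*^2$ satisfies $I_\varphi(\nu_f)\le a+4\eta$.

The difficulty is that a network may fit labels with spikes too thin to be seen by a covering at any one scale. We use regularity at all scales to show that such spikes account for few sample points.

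*Proof.* It suffices to consider $f$ in a countable subset of $\mathcal H_J$ that is dense in the uniform norm. All events below are then measurable.

*A chain of approximations.* Let $\kappa_l=2^l\kappa$, and let $L$ be the largest integer with $C_1\kappa_L\le J$. Then $L=O(\log n)$ and $\kappa_L>J/(2C_1)$. For $0\le l\le L$, let $\mathcal N_l$ be a maximal $2^{-\kappa_l}$-separated subset of $\{\bar f:f\in\mathcal H_J\}$ in $\|\cdot\|_1$. By (5.1), regularity and (5.3),
$$
\log|\mathcal N_l|\le\Phi(J+C_1\kappa_l)\le\Phi(J)+C2^ln/\log n . \tag{5.6}
$$
Assign to each element of $\mathcal N_l$, $l\ge1$, a parent in $\mathcal N_{l-1}$ within distance $2^{-\kappa_{l-1}}$. Given $f$, put $g_{L+1}=\bar f$ and choose $g_L\in\mathcal N_L$ within distance $2^{-\kappa_L}$ of it. Let $g_{l-1}$ be the parent of $g_l$ for $l\le L$.

For $1\le l\le L+1$, define $E_l=\{|g_l-g_{l-1}|>2^{-\kappa_{l-1}/2}\}$. By Markov's inequality,
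$$
\rho_\Omega(E_l)\le\gamma_l:=\|p\|_\infty2^{-\kappa_{l-1}/2}.
$$
For $l\le L$, the set $E_l$ is determined by $g_l$. Let $T=\lceil n^{2/3}\log n\rceil$. Call a set *heavy* if it contains at least $T$ sample points.

*The finest scale.* We claim that, with high probability, $E_{L+1}$ is not heavy for any $f$. Draw $m=\lfloor1/(2\gamma_{L+1})\rfloor$ further points from $\rho_\Omega$. Note that $\log m$ is of order $J$.

If some $E_{L+1}$ is heavy, it misses all the new points with conditional probability at least $1/2$. The sets $E_{L+1}$ have at most $|\mathcal N_L|\,\Pi_J(n+m)^2$ traces on the $n+m$ points. Under a random permutation of these points, a trace of size at least $T$ lies among the first $n$ with probability at most $(n/m)^T$. So the probability that some $E_{L+1}$ is heavy is at most
$$
2|\mathcal N_L|\,\Pi_J(n+m)^2(n/m)^T\le\exp(CJ^2\log J-cTJ)\to0 .
$$

*Fitting by a fixed function.* Put $t=(L+1)T$ and $\delta=e^{a+\eta}\delta_*$. Say that $g$ *fits* if there is an index set $I$ of size $t$ with
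$$
\sum_{i\notin I}(g(x^i)-y^i)^2\le n\delta^2 .
$$
Let $\mathcal A$ be the event $\prod_ip(y^i|x^i)\le e^{-n(H_\rho-\eta)}$. It has high probability.

By comparison with a Gaussian integral, a ball of radius $\sqrt n\,\delta$ in $\mathbb R^{n-t}$ has volume at most $e^{n/2}(2\pi\delta^2)^{(n-t)/2}$. By (5.3), $t\log(n/\delta)=o(n)$. Hence, for each fixed $g$,
$$
\begin{aligned}
\mathbb P\{\mathcal A,\ g\text{ fits}\mid x^1,\dots,x^n\}
&\le e^{-n(H_\rho-\eta)}\binom nt e^{n/2}(2\pi\delta^2)^{(n-t)/2}\\
&\le\exp\{-\Phi(J)+n(a+2\eta)+o(n)\}.
\end{aligned}\tag{5.7}
$$

*The intermediate scales.* For $1\le l\le L$ and fixed $g_l\in\mathcal N_l$, the event that $E_l$ is heavy depends only on the inputs. Its probability is at most $(n\gamma_l)^T\le\exp(-c2^ln\log n)$.

By (5.6) and (5.7), the probability that $\mathcal A$ holds and some such $g_l$ fits while $E_l$ is heavy is at most
$$
\sum_{l\ge1}\exp\{C2^ln/\log n+Cn-c2^ln\log n\}\to0 .
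$$
Discard this event, the exceptional event at the finest scale, and the complement of $\mathcal A$.

Now let $\varepsilon_D(f)<e^{2a}\delta_*^2$. Let $l\le L$ be the largest index for which $E_l$ is heavy, with $l=0$ if there is none. The sets $E_j$ with $j>l$ together contain at most $t$ sample points. At all other sample points,
$$
|\bar f-g_l|\le\sum_{j\ge0}2^{-\kappa_j/2}\le2^{1-\kappa/2}=o(\delta_*).
$$
Since $\varepsilon_D(\bar f)\le\varepsilon_D(f)$, the function $g_l$ fits. The case $l\ge1$ has been discarded. Hence $l=0$ and $g_0$ fits.

*The coarsest scale.* For fixed $g\in\mathcal N_0$, Markov's inequality gives
$$
\mathbb P\Big\{\frac1n\sum_i\varphi(x^i,g(x^i))\ge\log\int e^\varphi d\nu_g+a+3\eta\Big\}\le e^{-n(a+3\eta)} .
$$
This event also depends only on the inputs. By (5.6) and (5.7), the probability that it occurs together with $\mathcal A$ for some fitting $g\in\mathcal N_0$ is at most $e^{-n\eta+o(n)}$. So with high probability, for all the functions $f$ under consideration,
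$$
\frac1n\sum_i\varphi(x^i,g_0(x^i))<\log\int e^\varphi d\nu_{g_0}+a+3\eta .
$$
Because $g_0$ fits, the left side differs from $\frac1n\sum_i\varphi(x^i,y^i)$ by $O(\delta+t/n)$. The latter average converges to $\int\varphi\,d\rho$. Finally, $\|g_0-\bar f\|_1\le2^{1-\kappa}$, so replacing $\nu_{g_0}$ by $\nu_f$ changes the right side by $o(1)$. ∎

### 5.4. Proofs of the main results

Apply Proposition 3 with $\nu=\rho$ and small $a>0$. Apply Proposition 4 with $\varphi=0$ and $a=-5\eta$, in which case no $f$ can satisfy its conclusion. Together these give
$$
\varepsilon_D^*/\delta_*^2\to1\quad\text{in probability}. \tag{5.8}
$$

*Proof of Theorem 2.* Put $a_K=\frac12\log K$ and fix $\epsilon>0$.

The set $\mathcal C=\{\nu\in\mathcal P:\operatorname{dist}(\nu,\mathcal B_K)\ge\epsilon\}$ is compact. Each of its elements satisfies $I_\varphi(\nu)>a_K$ for some $\varphi$, and each $I_\varphi$ is continuous. Hence there are finitely many $\varphi_j$ and some $\eta>0$ such that $\max_jI_{\varphi_j}>a_K+5\eta$ on $\mathcal C$.

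By (5.8), with high probability all $f\in\mathcal M_D(K)$ satisfy $\varepsilon_D(f)<e^{2(a_K+\eta)}\delta_*^2$. Proposition 4 then gives $I_{\varphi_j}(\nu_f)\le a_K+5\eta$ for all $j$. So no such $\nu_f$ lies in $\mathcal C$.

Conversely, let $\nu\in\mathcal B_K$ and $0<\tau<1$. By convexity, $\mathrm{KL}(\rho\|(1-\tau)\nu+\tau\rho)<a_K$. Since $\mathcal B_K$ is totally bounded, it has a finite $\epsilon$-net of measures $\nu_j$ with $\mathrm{KL}(\rho\|\nu_j)<a_K$. By Proposition 3 and (5.8), with high probability each $\nu_j$ is within $\epsilon$ of $\nu_f$ for some $f\in\mathcal M_D(K)$. ∎

*Proof of Theorem 1.* The bounds on $\varepsilon_D^*$ follow from (5.8), (5.2) and Lemma 6.

For each $K>1$, we have $\mathcal M_D(K_n)\subset\mathcal M_D(K)$ for large $n$. By Pinsker's inequality, $\sup_{\nu\in\mathcal B_K}\operatorname{dist}(\nu,\rho)\to0$ as $K\to1$. Theorem 2 therefore gives the convergence of the prediction laws. The convergence of the risk follows from (2.2), the continuity of $\mathcal E$, and $\mathcal E(\rho)=\varepsilon(f_\rho)$. ∎

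*Proof of Theorem 3.* The convergence follows from Theorem 2 and the uniform continuity of $\mathcal E$ on $\mathcal P$.

The measure $K^{-1/2}\rho+(1-K^{-1/2})\nu_{f_\rho}$ lies in $\mathcal B_K$, and $\mathcal E$ takes the value $\varepsilon(f_\rho)/\sqrt K$ there. For any $\nu\in\mathcal B_K$, Jensen's inequality gives
$$
\log\mathcal E(\nu)\ge\log\int(y-f_\rho(x))^2\Big(\frac{d\rho}{d\nu}\Big)^{-1}d\rho\ge\log v_0-\mathrm{KL}(\rho\|\nu)\ge\log\frac{v_0}{\sqrt K}.
$$

The sets $\mathcal M_D(K)$ increase with $K$. If $K_n\to\infty$, the upper bound applies for every $K$, so the smallest excess risk tends to zero. Otherwise $K_n$ is bounded along a subsequence, and the lower bound applies along it. ∎

## 6. Related Work, Discussions, and Conclusions

Earlier learning theory for least squares over DCNNs works in regimes where the capacity is small compared with the sample size. This includes universal consistency [14], the rates of [26], minimax rates under weight constraints [23], and the nearly optimal rates indicated in [22] through the simulation of fully connected networks. When networks are large enough to interpolate exactly, both good and bad empirical risk minimizers can exist [18]. Theorem 1 exhibits a regime between these two. The capacity is much larger than $n$, and yet all minimizers have the same limiting behavior.

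For linear predictors, Ghosh and Belkin [10] proved a trade-off between model size, training error and test error. Theorem 3 gives an exact limiting trade-off for a deep nonlinear class.

The closest work on tempered overfitting is that of Manoj and Srebro [16] on shortest interpolating programs, and of Harel et al. [11] on smallest or random interpolating threshold networks with binary weights. See also [5]. From these papers we take the idea of comparing a pseudorandom construction with a counting bound. They treat binary labels, select a predictor by its description length or by a prior, and use constructions whose description length is known to first order.

Our setting has real weights, continuous labels and no selection rule. The capacity $\Phi(J)$ is much larger than $n$, and we know it only up to a logarithmic factor. Nevertheless it must be matched within an additive $o(n)$. We achieve this by building the codebook out of the hypothesis space itself. Theorem 1 also proves, for least squares in this setting, a form of the distributional generalization conjectured from experiments in [19].

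Several tools come from elsewhere. Running a network on one residue class, and carrying information about the input alongside it, is the deepening idea of [26]. The recursion in Section 4.2 is modeled on expander-based pseudorandom generators [13]. A divergence penalty for a codebook drawn from the wrong law is familiar in lossy source coding [7].

Our results answer the two questions of [26] only in part, for three reasons.

- The networks in [26] are undilated before deepening, have free boundary biases, and use a linear combination of all entries of the last layer. We do not have Proposition 1 for that hypothesis space.
- We exclude a set of depths of density zero, and we do not know whether this is necessary.
- The endpoint $\alpha=1/2$ and the range $2/3\le\alpha<1$ remain open. Fitting each label to about $J^2/n$ bits costs our scheme about $J^2/n$ layers. Each layer is worth about $J$ units of entropy, so the loss is negligible only when $J^3/n\ll n$.

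The theorems concern global and nearly global minimizers and make no claim about gradient methods. Within their range, they show that driving the training error to its optimum forces a DCNN to learn the conditional distribution of the labels, and that this is incompatible with benign overfitting.

## Appendix A

### A.1. Proof of Lemma 3

We use an averaging argument of the kind introduced in [20]. Identify $\Omega$ with the torus. For $1\le u\le8d$, let $v_u=(1,u,\dots,u^{d-1})^T$ and $A_u=I+Nv_uv_u^T$, where $N$ is a large integer. These matrices are symmetric and nonsingular, and they preserve the uniform measure. Composition with $A_u$ moves the Fourier coefficient at $\xi\in\mathbb Z^d$ to $A_u\xi$.

Any $d$ of the vectors $v_u$ are linearly independent. So there is $c>0$ such that each $\xi\ne0$ satisfies $|v_u\cdot\xi|<c|\xi|$ for at most $d-1$ indices $u$.

Let $g\in L^2$ have mean zero. Write $g=g_u'+g_u''$, where $g_u'$ contains the frequencies with $|v_u\cdot\xi|<c|\xi|$. Then $\sum_u\|g_u'\|_2^2\le(d-1)\|g\|_2^2$.

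For every frequency $\xi$ of $g_u''$, the vector $A_u\xi=\xi+N(v_u\cdot\xi)v_u$ makes an angle $O(1/N)$ with the line $\mathbb Rv_u$. These lines are distinct because $d\ge2$. For large $N$, the functions $g_u''\circ A_u$ therefore have disjoint spectra and are orthogonal.

It follows that $\mathcal Tg=\frac1{8d}\sum_ug\circ A_u$ satisfies
$$
\|\mathcal Tg\|_2\le\frac{\sqrt{8d(d-1)}+\sqrt{8d}}{8d}\,\|g\|_2\le\frac12\|g\|_2 .
$$
With $g=\mathbf 1_S-\gamma$, the probability in the lemma equals $\gamma^2+\int g\,\mathcal T^bg$. This is at most $\gamma^2+2^{-b}\gamma$. ∎

### A.2. Proof of Lemma 5: Growth function of dilated DCNNs

We combine a layer-by-layer count, as in [3, 1], with the classical method of charging sign patterns to critical points, as in [21]. Let $W=(s+2)J+2$ be the number of real parameters, and let $L=J+1$.

*The integer parameters.* Unroll the network from its output entry into a tree in which each node has $s+1$ children. The leaf indexed by $(k_1,\dots,k_J)\in\{0,\dots,s\}^J$ reads position $i_0-\sum_jk_jm_j$ of the padded input. So the integer parameters matter only through which of the $d(s+1)^J$ equations
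$$
i_0-\sum_jk_jm_j=i,\qquad1\le i\le d,
$$
hold. These are affine equations in $J+1$ unknowns. The set of those that hold is determined by their common solution space, which is cut out by at most $J+1$ of them. There are thus at most $(d(s+1)^J+1)^{J+1}=e^{O(J^2)}$ cases. Fix one.

*General position.* Take a copy of the tree for each pair $(z_i,t_i)$, and add to it a root in layer $L$ with pre-activation $f(z_i)-t_i$. Every node $v$ in layers $1,\dots,L$ has a pre-activation $u_v(\theta)$, continuous in $\theta\in\mathbb R^W$.

Choose one $\theta$ for each binary vector to be counted. After increasing the $t_i$ slightly, no root vanishes at these finitely many points. All the binary vectors then persist when a sufficiently small constant $\tau_v$ is added to each pre-activation.

For a binary labeling $e$ of the nodes, let $u_v^e$ be obtained by replacing each activation $\sigma(u_{v'})$ with $e_{v'}u_{v'}$. It is a polynomial of degree at most $L$ in $\theta$, and it depends only on the labels below $v$. For a set $S$ of nodes, let
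$$
M_{e,S}=\{\theta:u_v^e(\theta)=0\text{ for all }v\in S\}.
$$
The Jacobian of $(u_v^e)_{v\in S}$ with respect to $(\tau_v)_{v\in S}$ is triangular with unit diagonal. By the parametric transversality theorem, we can fix a small $\tau$ such that, for all $e$ and $S$, the gradients $\nabla u_v^e$, $v\in S$, are linearly independent on $M_{e,S}$. In particular $M_{e,S}$ is empty if $|S|>W$.

By Sard's theorem, choose $\theta_0\in\mathbb R^W$ that is a regular value of all the maps
$$
M_{e,S}\times\mathbb R^S\to\mathbb R^W,\qquad(\theta,\lambda)\mapsto\theta-\sum_{v\in S}\lambda_v\nabla u_v^e(\theta).
$$
The critical points of $|\theta-\theta_0|^2$ on $M_{e,S}$ then correspond to nonsingular solutions of the Lagrange equations. These form a square system of at most $2W$ polynomial equations of degree at most $L$. By Bézout's theorem, there are at most $L^{2W}$ critical points.

*Three counting inequalities.* By a subtree we mean a node together with all nodes below it, excluding the leaves. Let $A$ be a union of subtrees. Call $\theta$ *$A$-critical* if it is a critical point of $|\cdot-\theta_0|^2$ on $M_{e,S}$, where
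$$
e_v=\mathbf 1[u_v(\theta)>0],\qquad S=\{v\in A:u_v(\theta)=0\}.
$$
Let $\mathrm{cr}(A)$ be the number of $A$-critical points. Let $\mathrm{sg}(A)$ be the number of vectors $(\operatorname{sgn}u_v(\theta))_{v\in A}\in\{-1,0,1\}^A$. Let $c_j$ be the largest value of $\mathrm{cr}(A)$ over unions of at most $W$ subtrees rooted in layer $j$. We set $c_0=1$, corresponding to the empty set.

(i) We have $\mathrm{sg}(A)\le3^W\mathrm{cr}(A)$.

To see this, let $\varsigma$ be a sign vector that occurs. Let $\theta^*$ be a point nearest to $\theta_0$ in the closed set
$$
\{\theta:\operatorname{sgn}u_v(\theta)\in\{\varsigma_v,0\}\text{ for all }v\in A\}.
$$
Let $e$ and $S$ be associated with $\theta^*$ as above. By induction on the layers, $u_v=u_v^e$ for all $v\in A$ on a neighborhood of $\theta^*$ in $M_{e,S}$. Indeed, the nodes in $S$ remain zero there, and the others keep their signs. This neighborhood lies in the closed set, so $\theta^*$ is $A$-critical. The point $\theta^*$ determines $\varsigma$ outside $S$, and $|S|\le W$.

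(ii) If $A$ is a union of $q$ subtrees rooted in layer $j$, then $\mathrm{cr}(A)\le\binom{\max\{q,W\}}{W}c_j$.

Indeed, the set $S$ of an $A$-critical point lies in at most $W$ of the subtrees. The point is then critical for any union of these $q$ subtrees that contains $S$.

(iii) Let $A$ be a union of at most $W$ subtrees rooted in layer $j$, and let $A'$ be obtained by deleting their roots. Then $\mathrm{cr}(A)\le2^WL^{2W}\mathrm{sg}(A')$.

Indeed, the signs on $A'$ and the set of vanishing roots determine $M_{e,S}$.

*Conclusion.* The set $A'$ in (iii) is a union of at most $(s+1)W$ subtrees rooted in layer $j-1$. Combining the three inequalities gives
$$
c_j\le(6L^2)^W\binom{(s+1)W}{W}c_{j-1}\le(CL^2)^Wc_{j-1}.
$$
By (i) and (ii), the $m$ trees have at most $(3m)^Wc_L\le(3m)^W(CL^2)^{WL}$ sign vectors. Multiplying by the $e^{O(J^2)}$ cases for the integer parameters and taking logarithms proves the lemma. ∎
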